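# Nested Variance Reduction Is Optimal for Nonconvex Optimization with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an $\epsilon$-approximate stationary point when every stochastic gradient may carry an arbitrary error of norm at most $\delta$. With exact evaluations, the optimal cost is $\Theta(\epsilon^{-3})$ for expectations and $\Theta(n+\sqrt n\,\epsilon^{-2})$ for sums of $n$ functions. We prove that neither rate is attainable at any fixed ratio $\epsilon/\delta$.

In the standard two-point protocol, the optimal cost is
$$\Theta\big(\epsilon^{-3-1/(2^{K+1}-1)}\big)\qquad\text{when}\qquad \max\{1,2\sqrt K\}<\epsilon/\delta<2\sqrt{K+1}.$$
Thus the exponent falls through infinitely many steps $4,\ 10/3,\ 22/7,\dots$ Each step is attained by a nested variance reduction method with $K+1$ reference points and a new filtered update. The rate $\epsilon^{-3}$ returns at the sharp threshold $\epsilon/\delta\sim2\sqrt{\log\log(1/\epsilon)}$. For finite sums, $n^{2/3}\epsilon^{-2}$ is optimal when $1<\epsilon/\delta<2$, and $\tilde O(\sqrt n\,\epsilon^{-2})$ returns at the sharp threshold $\epsilon/\delta\sim\sqrt{\log\log n}$. The lower bounds hold for all randomized algorithms.

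## 1 Introduction

Consider the nonconvex problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi f(x;\xi),\tag{1}$$
which includes finite sums $F=\frac1n\sum_if_i$. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

Stochastic gradient descent (SGD) needs $O(\epsilon^{-4})$ gradient evaluations [2]. SVRG needs $O(n+n^{2/3}\epsilon^{-2})$ [3, 4], and SCSG needs $O(\epsilon^{-10/3})$ [5]. Zhou, Xu and Gu [1] introduced nested variance reduction (SNVRG), which reaches $\tilde O(\epsilon^{-3})$ and $\tilde O(n+\sqrt n\,\epsilon^{-2})$ with a doubly logarithmic number of reference points. SPIDER [7] and PAGE [8] reach the same rates with the simpler recursive estimator of [6]. These rates are optimal [9, 10]. From this point of view, the intermediate rates and the nested structure appear to have been superseded.

All of these results assume that stochastic gradients are evaluated exactly. The assumption fails when an evaluation involves a warm-started inner solver or a cached value, or when the data stream drifts. The failure is serious for a recursive estimator. If the oracle errs by $+\delta u$ at the new point and by $-\delta u$ at the old one, the estimator moves by $2\delta u$ in every step of an epoch of length about $1/\epsilon$ or $\sqrt n$. SGD, in contrast, works for every $\epsilon>\delta$. This leads to the following question.

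> *Must variance reduction amplify errors in the gradients, and what is the best possible speed at a given error level?*

We show that amplification is unavoidable, and that the optimal trade-off is given by the nested hierarchy of [1].

### 1.1 Our Contributions

- We propose Filtered SNVRG. Adding up the errors in an estimator with $K$ nested differences gives $(2K+1)\delta$. Our update makes the errors of different levels add in squares, which gives $2\sqrt K\,\delta$ or $(1+\sqrt K)\delta$, depending on the protocol.
- For two-point queries we prove a matching lower bound. It identifies every exponent and the exact location of every jump.
- We prove lower bounds with the same hierarchy when a sample may be evaluated at any number of points, and for finite sums with unrestricted access to the components. Here the first jump is located exactly, and every later jump to within an additive $1$ in $\epsilon/\delta$.

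**Table 1.** Leading terms of our bounds, with $p_K=1+\frac1{2^{K+1}-1}$.

| Protocol | Rate | Attainable if $\epsilon/\delta$ exceeds | Necessary if $\epsilon/\delta$ is below |
|---|---|---|---|
| Two points per sample | $\epsilon^{-2-p_K}$ | $\max\{1,2\sqrt K\}$ | $2\sqrt{K+1}$ |
| Many points per sample | $\epsilon^{-2-p_K}$ | $1+\sqrt K$ | $\sqrt{K+4}$ |
| Finite sum | $n^{p_{K+1}/2}\epsilon^{-2}$ | $1+\sqrt K$ | $\sqrt{K+4}$ |

### 1.2 Additional Related Work

**Inexact oracles.** Devolder, Glineur and Nesterov [11] showed that accelerated convex methods must accumulate errors in their inexact-oracle model. Our result is an analogue for variance reduction. Biased SGD is analyzed in [12], and variance reduction with controllable errors in [13, 15]. Closest to our setting, Shyam and Bullins [14] give upper and lower bounds for biased stochastic derivative oracles. Their accuracy targets are stated up to constant factors in the bias. We show that, in our model, this constant determines the exponent.

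**Techniques.** Our exponents are those obtained by optimizing the batch-size condition of [1] at a fixed depth. The algorithm also uses random refreshes [16, 8], a gradient table [17], and complementary filtering [18]. The lower bounds use hidden chains and radial truncation [19, 9], and hide a direction in dense noise, as [10] also does. Indexing hidden directions by subsets recalls the overfitting examples of [20]. The new ingredients are a hierarchy of simultaneously hidden directions, and an oracle that uses its errors to steer the algorithm.

**Notation.** Norms are Euclidean, $\log$ has base 2, and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants, and $C_\gamma$ denotes constants depending only on $\gamma$.

## 2 Preliminaries

**Definition 2.1.** An *instance* of (1) satisfies $F(0)-\inf F\le\Delta$, $\mathbb E\nabla f(x;\xi)=\nabla F(x)$, and
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\le L^2\|x-x'\|^2.\tag{2}$$
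Except for finite sums, we also require $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Definition 2.2.** A *$\delta$-inexact oracle* answers a request for $\nabla f(x;\xi)$ with a vector within distance $\delta$ of it. The error may depend on the instance and on all queries and samples so far. It may not depend on future samples or future coin flips. Function values are not returned.

**Definition 2.3.** We consider three protocols.

- *Pair.* The algorithm names two points and receives answers at both for one fresh sample. The cost is the number of samples.
- *Stream.* Each fresh sample is evaluated at up to $M$ adaptively chosen points and then discarded. The algorithm may choose any finite $M$ that does not depend on $d$. The cost is the number of samples.
- *Finite sum.* The algorithm requests $\nabla f_i(x)$ for any $i$ and $x$, in any order. The cost is the number of requests.

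Let $\mathcal N_{\rm pair}$, $\mathcal N_{\rm str}$ and $\mathcal N_{\rm sum}$ be the least worst-case expected cost of guaranteeing $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. The worst case is over dimensions, instances and $\delta$-inexact oracles. We write
$$R=\sigma/\epsilon,\qquad G=L\Delta/\epsilon^2,$$
and assume $R\ge1$.

## 3 The Proposed Algorithm

Besides the iterate $x_t$, the algorithm keeps reference points $x^{(1)},\dots,x^{(K)}$ and estimates $g^{(l)}$ of $\nabla F(x^{(l)})$. Higher levels are refreshed more often. Each level gives an estimate $v^{(l)}$ of $\nabla F(x_t)$, and is slowly corrected toward the level below it.

**Algorithm 1: Filtered SNVRG**

1. Set $x_0=0$ and $x^{(l)}=x_0$. Set every $g^{(l)}$ to the average of $\lceil R^2\rceil$ answers at $x_0$.
2. For $t=0,\dots,T-1$:
   - For each $l$, draw $B_l$ fresh samples. Let $X^{(l)}$ and $Y^{(l)}$ be their averaged answers at $x_t$ and at $x^{(l)}$.
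   - Set $v^{(0)}=X^{(1)}$, and $v^{(l)}=X^{(l)}-Y^{(l)}+g^{(l)}$ for $1\le l\le K$.
   - Set $v_t=v^{(K)}$ and $x_{t+1}=x_t-v_t/(2L)$.
   - For each $l$, with probability $\pi_l$ set $(x^{(l)},g^{(l)})\leftarrow(x_t,v_t)$. Otherwise set $g^{(l)}\leftarrow g^{(l)}+\alpha_l(v^{(l-1)}-v^{(l)})$.
3. Output a uniformly random one of $x_0,\dots,x_{T-1}$.

When $K=0$, only $X^{(1)}$ is computed. In the stream and finite-sum protocols, one batch of size $B_1$ serves all levels, so that $X^{(1)}=\dots=X^{(K)}$.

**Finite sums.** Batches are drawn with replacement. We also store answers $\hat g_1,\dots,\hat g_n$ for all components at a point $x^{(0)}$, initially $x_0$. Their mean replaces the average in Step 1. For the batch $I$ we use
$$v^{(0)}=X^{(1)}-\frac1{B_1}\sum_{i\in I}\hat g_i+\frac1n\sum_{i=1}^n\hat g_i.$$
At the end of each iteration, with probability $\pi_0$, we set $x^{(0)}\leftarrow x_t$ and refill the table.

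**Space complexity.** The algorithm stores $O(K+1)$ vectors, plus the table for finite sums.

## 4 Main Theory

### 4.1 Convergence of Filtered SNVRG

**Theorem 4.1.** Let $K\ge0$ and $\gamma\in(0,1]$. Algorithm 1, with the parameters of Appendix A.1, gives the following bounds.

(a) If $\epsilon\ge(1+\gamma)\max\{1,2\sqrt K\}\,\delta$, then $\mathcal N_{\rm pair}\le C_\gamma(R^2+R^{p_K}G)$.

(b) If $\epsilon\ge(1+\gamma)(1+\sqrt K)\,\delta$, then
$$\mathcal N_{\rm str}\le C_\gamma(R^2+R^{p_K}G),\qquad \mathcal N_{\rm sum}\le C_\gamma(K+1)\big(n+n^{p_{K+1}/2}G\big).$$

### 4.2 Lower Bounds

**Theorem 4.2.** Let $K\ge0$ and $\gamma\in(0,1)$, and put $C_{\gamma,K}=C_\gamma(K+1)^C$. In (a) and (b), assume $R\ge C_\gamma^{2^K}$ and $G\ge C_{\gamma,K}R$. In (c), assume $n\ge C_\gamma^{2^K}$ and $G\ge C_{\gamma,K}\sqrt n$.

(a) If $\epsilon\le(1-\gamma)\,2\sqrt{K+1}\,\delta$, then $\mathcal N_{\rm pair}\ge R^{p_K}G/C_{\gamma,K}$.

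(b) If $\epsilon\le(1-\gamma)\sqrt{K+4}\,\delta$, then $\mathcal N_{\rm str}\ge R^{p_K}G/C_{\gamma,K}$.

(c) If $\epsilon\le(1-\gamma)\sqrt{K+4}\,\delta$, then $\mathcal N_{\rm sum}\ge n^{p_{K+1}/2}G/C_{\gamma,K}$. This holds even if every $f_i$ is $L$-smooth.

**Remark 4.3.** The oracle in (b) is not adaptive. For the $t$-th sample it returns exact gradients of $f(\cdot\,;\xi_t)+h_t$, where the functions $h_t$ are fixed in advance and $\sup_x\|\nabla h_t(x)\|\le\delta$. A small drift in a data stream is therefore enough to force the lower bound.

### 4.3 Optimal Complexity

**Corollary 4.4.** Fix $L,\Delta,\sigma$ and a ratio $\epsilon/\delta>1$ such that $\epsilon^2/(4\delta^2)$ is not an integer. Let $K=\lfloor\epsilon^2/(4\delta^2)\rfloor$. Then, as $\epsilon\to0$,
$$\mathcal N_{\rm pair}=\Theta\big(\epsilon^{-3-1/(2^{K+1}-1)}\big).$$
For finite sums with a fixed ratio, $G\ge n$ and $n\to\infty$, we have $\mathcal N_{\rm sum}=\Theta(n^{2/3}G)$ if $1<\epsilon/\delta<2$, and $\mathcal N_{\rm sum}=\Theta(n^{4/7}G)$ if $2<\epsilon/\delta<\sqrt5$.

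Thus the rates of SGD, SCSG and SVRG are each minimax optimal on an interval of error levels.

**Corollary 4.5.** Fix $\gamma\in(0,1)$. For pairs and streams, let $\epsilon\to0$ with $L,\Delta,\sigma$ fixed. For finite sums, let $n\to\infty$ with $G\ge n$. In the three protocols, respectively, put
$$\tau=2\sqrt{\log\log R},\qquad \tau=\sqrt{\log\log R},\qquad \tau=\sqrt{\log\log n}.$$

- If $\epsilon/\delta\ge(1+\gamma)\tau$, the complexity is $O(RG)$, or $O(\sqrt n\,G\log\log n)$ for finite sums.
- If $\epsilon/\delta\le(1-\gamma)\tau$, it exceeds $RG$ by more than every power of $\log R$, or exceeds $\sqrt n\,G$ by more than every power of $\log n$.

## 5 Conclusions and Future Work

With inexact gradients, each depth of nested variance reduction is optimal in its own range of error levels. The doubly logarithmic depth used in [1] determines how accurate the gradients must be for the fastest rates.

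Several questions remain. For streams and finite sums, the jump from depth $K$ to depth $K+1$ lies between $\sqrt{K+4}$ and $1+\sqrt{K+1}$, and we do not know its exact position for $K\ge1$. Our hard instances are high-dimensional, with dimension exponential in $n$ for finite sums. Finally, the lower bounds use errors that can differ between evaluations. They do not cover errors that are a fixed function of $(x,\xi)$.

## A Proof of the Main Theoretical Results

Auxiliary symbols in the upper-bound proofs (A.1 and B) are independent of those in the lower-bound proofs (A.2, C and D).

### A.1 Proof of Theorem 4.1

**Parameters.** For finite sums, define $R=n^{1/(1+p_K)}$, so that $R^{p_K}=n/R=n^{p_{K+1}/2}$. In all protocols put
$$\kappa=(\gamma/2000)^2,\qquad \theta=R^{p_K-1},\qquad \mu_l=16^{l-1}\theta^{2^l-1}/R.$$
The $\mu_l$ increase, $\mu_{K+1}=16^K$, and $\mu_{l+1}/\mu_l^2=16^{2-l}R\theta$.

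Keeping $R$ and $\theta$, lower $K$ to the least value with $\mu_{K+1}\ge1$. The hypothesis on $\epsilon/\delta$ remains true, and now $\mu_l<1$ for $1\le l\le K$. Set
$$\alpha_l=\kappa\mu_l,\qquad \pi_l=2^{-l}\kappa\alpha_l,\qquad B_l=\lceil2^{8-l}\kappa^{-5}R\theta\rceil,$$
$$\pi_0=1/R,\qquad T=\lceil4G/\kappa+R/(\kappa^2\theta)\rceil.$$
For $l\le K$ we have $R\theta\ge16^{l-2}$, so rounding at most doubles $B_l$. Each iteration therefore uses at most $C_\gamma R\theta$ samples. For finite sums it uses at most $(K+1)B_1+n/R$ evaluations in expectation. Multiplying by $T$ gives the stated costs.

**Error decomposition.** For a random sequence $(w_t)$, define the norm
$$\|w\|_*^2=\frac1T\sum_{t<T}\mathbb E\|w_t\|^2.$$
Let $e^l$ and $\tilde e^l$ be the averaged oracle errors in $X^{(l)}$ and $Y^{(l)}$. Both have norm at most $\delta$. Put $d^l=g^{(l)}-\nabla F(x^{(l)})$. Then
$$v^{(l)}-\nabla F(x_t)=s^l+\nu^l,\qquad s^0=e^1,\qquad s^l=d^l+e^l-\tilde e^l\quad(l\ge1),$$
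where the sampling noise $\nu^l$ has mean zero given the state at the start of the iteration. Put
$$r_t=v_t-\nabla F(x_t),\qquad Z=\epsilon^2+\|v\|_*^2+\|r\|_*^2.$$
All these moments are finite, by (2) and induction on $t$. The following two lemmas are proved in Appendix B.

**Lemma A.1.** For $0\le l\le K$, we have $\mu_{l+1}\|\nu^l\|_*^2\le2^{-l}\kappa Z$.

**Lemma A.2.** There are numbers $E_l\ge0$ with $\sum_lE_l\le16\kappa Z$ such that, for $1\le l\le K$ and every square-integrable sequence $o$,
$$\|s^l-o\|_*^2\le\|s^{l-1}-o\|_*^2+(1+4\kappa)\|e^l-\tilde e^l-o\|_*^2+E_l.$$

With a common batch, $e^l=e^1$ for every $l$. Taking $o=e^1$ at all levels gives
$$\|s^K-e^1\|_*^2\le(1+4\kappa)K\delta^2+16\kappa Z.$$
In the pair protocol, take $o=e^1$ at level 1. This gives $\|s^1\|_*^2\le4(1+4\kappa)\delta^2+2E_1$. Taking $o=0$ at the remaining levels gives, for $K\ge1$,
$$\|s^K\|_*^2\le4K(1+4\kappa)\delta^2+32\kappa Z.$$
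For $K=0$ we simply have $\|s^0\|_*\le\delta$.

In every case, the hypothesis yields $\|s^K\|_*\le(1+2\kappa)\epsilon/(1+\gamma)+6\sqrt{\kappa Z}$. Lemma A.1 gives $\|\nu^K\|_*\le\sqrt{\kappa Z}$. Since $\epsilon^2\le Z$,
$$\|r\|_*^2\le\Big(\frac\epsilon{1+\gamma}+9\sqrt{\kappa Z}\Big)^2\le\Big(1-\frac{3\gamma}4\Big)\epsilon^2+\frac\gamma{20}Z.\tag{3}$$

By (2), $F$ is $L$-smooth, so
$$F(x_{t+1})\le F(x_t)+\frac1{4L}\Big(\|r_t\|^2-\|\nabla F(x_t)\|^2-\frac12\|v_t\|^2\Big).$$
Summing over $t$ gives
$$\|\nabla F(x)\|_*^2+\tfrac12\|v\|_*^2\le\kappa\epsilon^2+\|r\|_*^2.\tag{4}$$
Hence $Z\le2\epsilon^2+3\|r\|_*^2$, and (3) implies $Z\le6\epsilon^2$. Substituting into (3) and (4),
$$\|\nabla F(x)\|_*^2\le(1-0.75\gamma+0.3\gamma+\kappa)\epsilon^2\le\epsilon^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

Put $k=K+1$ and $\beta=\gamma/100$. From now on, $a\lesssim b$ means $a\le C_\gamma k^Cb$. Let $\delta_0=1/(2\sqrt k)$ for pairs, and $\delta_0=1/\sqrt{k+3}$ otherwise. The hypothesis of the theorem is $\delta_0\epsilon\le(1-\gamma)\delta$.

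Let $\theta=(R/8)^{1/(2^k-1)}$ for pairs and streams, and $\theta=n^{1/(2^{k+1}-1)}$ for finite sums. By the assumption on $R$ or $n$, we may take $\theta$ larger than any required constant depending on $\gamma$. For $0\le l\le k$, let $N_l$ be the largest power of two not exceeding $\theta^{2^k-2^l}$. Then
$$N_k=1,\qquad N_{l-1}/N_l\ge\theta/2,\qquad N_{l-1}^2/N_l\ge\theta^{2^k}/4.\tag{5}$$

**Lemma A.3 (Key lemma).** There are $\bar L,\bar\Delta\lesssim1$ and an integer $m\gtrsim\theta^{2^k}$ with the following property. For every positive multiple $T$ of $N_0$ and every $D$, there is a random instance on $\mathbb R^{2D}$, together with an oracle, such that, as $D\to\infty$:

(i) On an event $\mathcal E$, determined by the instance and of probability tending to one, the initial gap is at most $\bar\Delta T$ and the oracle is $(1+30\beta)\delta_0$-inexact. For pairs and streams, (2) holds with $\bar L$ and the variance is at most $16N_0^2$. For finite sums, every component is $\bar L$-smooth.

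(ii) For every algorithm, the probability of stopping at cost at most $mT$ with $\|\nabla F(\hat x)\|<1-4\beta$ tends to zero.

Put $\epsilon'=(1+6\beta)\epsilon$, and replace each sample function $f$ by
$$x\mapsto\frac{\bar L\epsilon'^2}{L}f\Big(\frac{Lx}{\bar L\epsilon'}\Big).$$
This multiplies gradients by $\epsilon'$ and makes the Lipschitz constant $L$. The oracle error is at most $(1+\gamma)\delta_0\epsilon\le\delta$. For pairs and streams, the variance is at most $(8N_0\epsilon)^2\le\sigma^2$.

Take the largest multiple $T$ of $N_0$ with $\bar L\bar\Delta\epsilon'^2T/L\le\Delta$. Since $N_0\le R$, or $N_0\le\sqrt n$ for finite sums, the assumption on $G$ gives $T\gtrsim G$.

Suppose that a correct algorithm has expected cost at most $\beta mT/2$. We have $(1-4\beta)\epsilon'\ge(1+\beta)\epsilon$. By Markov's inequality and the lemma,
$$\mathbb E\big[\|\nabla F(\hat x)\|^2\,\mathbf 1_{\mathcal E}\big]\ge(1-\beta/2-o(1))(1+\beta)^2\epsilon^2>\epsilon^2$$
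for large $D$. This is a contradiction. The complexity is therefore $\gtrsim\theta^{2^k}G$. Finally, $\theta^{2^k}$ equals $(R/8)^{p_K}$, or $n^{p_{K+1}/2}$ for finite sums. $\blacksquare$

### A.3 Proof of the Corollaries

Corollary 4.4 follows from the two theorems with a sufficiently small $\gamma$.

For the upper bound in Corollary 4.5, apply Theorem 4.1 with margin $\gamma/2$ and $K=\lceil\log\log R\rceil$. Then $R^{p_K-1}\le2$. For the lower bound, apply Theorem 4.2 with margin $\gamma/2$ and $K+1=\lfloor(1-\gamma/2)\log\log R\rfloor$. Its assumptions hold for large $R$. Moreover $R^{p_K-1}\ge2^{(\log R)^{\gamma/2}}$, while $C_{\gamma,K}$ is polynomial in $\log\log R$. For finite sums, make the same choices with $n$ in place of $R$. $\blacksquare$

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

We have
$$x_{t+1}-x^{(l)}_{t+1}=(x_{t+1}-x_t)+\mathbf 1\{\text{no refresh}\}\,(x_t-x^{(l)}_t),$$
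and $x_0=x_0^{(l)}$. Since the refresh coin is independent of the past,
$$\|x-x^{(l)}\|_*\le\frac{\|v\|_*}{2L}+\sqrt{1-\pi_l}\,\|x-x^{(l)}\|_*.$$
Thus $L\|x-x^{(l)}\|_*\le\|v\|_*/\pi_l$. For $l\ge1$, condition (2) gives
$$\mu_{l+1}\|\nu^l\|_*^2\le\frac{\mu_{l+1}}{\pi_l^2B_l}\|v\|_*^2\le2^{-l}\kappa\|v\|_*^2.$$
For $l=0$, we have $\|\nu^0\|_*^2\le R^2\epsilon^2/B_1$ for pairs and streams. For finite sums, each table entry is within $\delta$ of $\nabla f_i(x^{(0)})$, so
$$\|\nu^0\|_*^2\le(2R^2\|v\|_*^2+2\delta^2)/B_1.$$
Multiplying either bound by $\mu_1=\theta/R$ gives at most $\kappa Z$. $\blacksquare$

### B.2 Proof of Lemma A.2

Fix $l$ and $t$, and abbreviate
$$d=d^l,\quad a=e^l-\tilde e^l-o,\quad h=s^{l-1}-o,\quad \nu=\nu^l-\nu^{l-1},\quad\alpha=\alpha_l.$$
Then $s^l-o=d+a$. If there is no refresh, the next value of $d$ is
$$d^+=d-\alpha(d+a-h)-\alpha\nu.$$
Since $d$ is determined before the batches are drawn, $\mathbb E\langle d,\nu\rangle=0$. We also have the identity
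$$2\langle d,d+a-h\rangle=\|d+a\|^2-\|a\|^2-\|h\|^2+\|d-h\|^2$$
and the inequality
$$\|d+a-h+\nu\|^2\le4\|a\|^2+4\|d-h\|^2+2\|\nu\|^2.$$
As $4\alpha\le1$, the terms in $\|d-h\|^2$ have a nonpositive total coefficient. Hence
$$\mathbb E\|d^+\|^2\le\mathbb E\Big[\|d\|^2-\alpha\|d+a\|^2+\alpha\|h\|^2+\alpha(1+4\alpha)\|a\|^2+2\alpha^2\|\nu\|^2\Big].$$
After a refresh the next value of $d$ is $r_t$, so $\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d^+\|^2+\pi_l\mathbb E\|r_t\|^2$. Initially $\mathbb E\|d_0\|^2\le(\epsilon+\delta)^2\le4\epsilon^2$.

Summing over $t$ and dividing by $\alpha T$ proves the inequality, with
$$E_l=2\alpha_l\|\nu^l-\nu^{l-1}\|_*^2+2^{-l}\kappa\|r\|_*^2+\frac{4\epsilon^2}{\alpha_lT}.$$
By Lemma A.1, the first terms sum to at most $12\kappa^2Z$. The second terms sum to at most $\kappa Z$. Since $\sum_l1/\alpha_l\le2R/(\kappa\theta)$, the third terms sum to at most $8\kappa\epsilon^2$. $\blacksquare$

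## C Proof of Key Lemma A.3 for Pairs and Streams

The hard function is a chain of $T$ links. At the current link, the gradient is a sum of $k$ hidden vectors, which we call keys, one for each scale. Finding any of them opens the link. The noise masks each key on a larger region than the one where the key acts, and the oracle uses its error to extend the key to that larger region. Because the regions are nested, at most two levels need a correction at any one point.

### C.1 Nested gates

Fix a smooth nondecreasing function $\varphi$ with $\varphi=0$ on $(-\infty,1]$, $\varphi=1$ on $[2,\infty)$, and $\varphi'\le2$. Put
$$\Gamma(t)=1-\varphi\big(1+\tfrac\beta2\ln t\big),\qquad\Gamma(0)=1,\qquad W=e^{2/\beta}.$$
Then $\Gamma=1$ on $[0,1]$, $\Gamma=0$ on $[W,\infty)$, $|t\Gamma'(t)|\le\beta$, and $|t^2\Gamma''(t)|\le C$. We take $\theta\ge2W$. A number $\lambda\ge1$ is fixed below.

For $0\le l\le k$, partition $[T]$ into consecutive *level-$l$ blocks* of length $N_l$. Let $I_l(j)$ be the level-$l$ block containing $j$. For $y\in\mathbb R^D$, $b\in\mathbb R^T$ and a level-$l$ block $I$, define
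$$\ell_j=2W\lambda\max\{N_{l'}:N_{l'}\mid j\},\qquad s_j=\ell_j\,\varphi(2b_j/\ell_j),$$
$$\varrho_I^2=\|y\|^2+\sum_{j<\min I}(\ell_j-s_j)^2+\sum_{j\ge\max I}s_j^2,\qquad \chi_I=\Gamma\Big(\frac{\varrho_I}{\lambda N_l}\Big).$$
Note that $\sum_j\ell_j\le2W\lambda(k+1)T$.

**Lemma C.1.**

(a) At each point, at most one gate $\chi_I$ per level is nonzero.

(b) If $I\subsetneq J$ and $\chi_I>0$ at a point, then $\chi_J=1$ near that point.

(c) For a level-$l$ block $I$ and a vector $u$, we have $\|\langle u,y\rangle\nabla\chi_I\|\le4\beta\|u\|$. The function $\chi_I\langle u,y\rangle$ is bounded by $W\lambda N_l\|u\|$, and its Hessian by $C\|u\|/N_l$.

*Proof.* (a) If $I$ precedes $I'$ on level $l$ and $j=\max I$, then
$$\varrho_I+\varrho_{I'}\ge s_j+(\ell_j-s_j)\ge2W\lambda N_l.$$
(b) We have $\varrho_J\le\varrho_I$, and $WN_l\le N_{l-1}$ by (5).

(c) We have $|s_j'|\le4$ and $|s_j''|\le C/\ell_j$. Hence $\|\nabla\varrho_I\|\le4$ and $\|\nabla^2(\varrho_I^2)\|\le C$. It follows that $\|\nabla\chi_I\|\le4\beta/\varrho_I$ and $\|\nabla^2\chi_I\|\le C/\varrho_I^2$. Both derivatives vanish for $\varrho_I<\lambda N_l$. Now use $\|y\|\le\varrho_I$. $\blacksquare$

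### C.2 The instance

Choose weights $\eta_1,\dots,\eta_k$ with $\sum_l\eta_l^2=1$ as follows. For pairs, all $\eta_l=2\delta_0$. Otherwise, $\eta_l=\delta_0$ for $l<k$, and $\eta_k=2\delta_0$.

Draw independent $N(0,I_D/D)$ vectors: a key $u_I$ for each block of level at least 1, and directions $w_1,\dots,w_T$. Let $\mathcal E$ be the event that the matrices with columns $(u_I)$ and $(w_j)$ have all singular values in $[1-\beta,1+\beta]$. Its probability tends to one as $D\to\infty$. The deterministic estimates below are on $\mathcal E$.

Fix a smooth $\psi\ge0$ supported in $[-3,3]$, with $\psi'=2$ on $[-2,2]$. Define
$$A_j=1-\varphi\Big(\frac{\|y\|^2}{\lambda^2}+\sum_{i<j}(\ell_i-s_i)^2\Big),\qquad U_j=\sum_{l=1}^k\varphi(\langle u_{I_l(j)},y\rangle)+\varphi\Big(\sum_{i>j}s_i^2\Big),$$
$$Q=\sum_{l=1}^k\ \sum_{I\text{ of level }l}\eta_l\chi_I\langle u_I,y\rangle+\sum_{j=1}^T\psi(b_j)A_jU_j.$$
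We call $\psi(b_j)A_jU_j$ the $j$-th *push term*. If $A_j\ne0$, then $b_i>\ell_i/2>3$ for all $i<j$. So the push terms have disjoint supports. With Lemma C.1, this gives $\|\nabla Q\|,\|\nabla^2Q\|\le C_0k$ for an absolute constant $C_0\ge1$, whatever the value of $\lambda\ge1$.

Set $\Lambda=C_0k+2$ and $\lambda=4\Lambda/\beta$. Define $P_j$ by
$$P_j(0)=0,\qquad P_j'(t)=\Lambda\,\varphi(|t|)\big(1-\varphi(t-\ell_j+1)\big),$$
and let
$$H(y,b)=\tfrac12(\|y\|-\lambda/2)_+^2-\sum_jP_j(b_j)-Q(y,b).$$
Then $H$ has smoothness constant $\lesssim1$, $H(0)-\inf H\lesssim T$, and $|\partial_{b_j}H|\le2\Lambda$.

Let $\bar R$ be sufficiently large in terms of all parameters except $D$. Let $\rho:\mathbb R^D\to\mathbb R^D$ be a smooth, radial, 1-Lipschitz map that is the identity for $\|z\|\le2\bar R$, with $\|\rho\|\le4\bar R$ and second derivative at most $C/\bar R$. For $x=(y,z)$, put $b_j=\langle w_j,\rho(z)\rangle$ and
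$$F(x)=H(y,b)+\tfrac12(\|z\|-\bar R)_+^2,$$
$$f(x;\zeta)=F(x)-\sum_{l=0}^{k-1}\ \sum_{J\text{ of level }l}N_l\,\chi_J\langle\zeta_J,y\rangle.\tag{6}$$
A sample $\zeta$ consists of independent vectors $\zeta_J\sim N(0,I_D/D)$.

The substitution for $b$ multiplies Hessian bounds by at most $(1+\beta)^2$, and adds at most $C/\bar R$ times the norm of the $b$-gradient. This addition is negligible for large $\bar R$. By Lemma C.1, at each point the noise in (6) has a gradient of root mean square at most $2\sum_lN_l\le4N_0$, and a Hessian of root mean square at most $Ck$. Integrating along segments gives (2) with $\bar L\lesssim1$. This proves the claims about the instance in Lemma A.3(i).

**Lemma C.2.** If $b_T<2$, then $\|\nabla F(x)\|\ge1-2\beta$.

*Proof.* We use the following fact, valid for every unit vector $e$ and every $t\ge0$:
$$\|g-te\|\ge\|g\|-\langle g,e\rangle_+.\tag{7}$$

We first show that either $\partial_{b_j}H\le-2$ for some $j$, or $\|\nabla_yH\|\ge1-2\beta$. If some $b_j$ lies in $(-\infty,-2]\cup[2,\ell_j]$, then $\partial_{b_j}H\le-\Lambda+C_0k=-2$. If $\|y\|\ge\lambda$, then $\|\nabla_yH\|\ge\lambda/2-C_0k\ge2$.

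In the remaining case, all $s_i$ are locally constant. Let $j$ be the first index with $|b_j|<2$. It exists because $b_T<2$. Near the point, $A_j=1$ and the other push terms vanish, so $\partial_{b_j}H\le-2U_j$. We are done if $U_j\ge1$.

If $U_j<1$, then $s_i=0$ for all $i\ge j$, and $\langle u_{I_l(j)},y\rangle<2$ for all $l$. Hence every $\chi_{I_l(j)}$ equals 1 near the point, and
$$\nabla_yH=(\|y\|-\lambda/2)_+\frac y{\|y\|}-g,\qquad g=\sum_la_lu_{I_l(j)},\qquad a_l\ge\eta_l.$$
Here $\|a\|\ge1$ and $\|g\|\ge(1-\beta)\|a\|$. If $\|y\|>\lambda/2$, then $\langle g,y/\|y\|\rangle\le4\sqrt k\|a\|/\lambda\le\beta\|a\|$. So (7) gives $\|\nabla_yH\|\ge1-2\beta$.

It remains to show that $\partial_{b_j}H\le-2$ implies $\|\nabla_zF\|\ge1$. For $\|z\|\ge2\bar R$, the penalty on $z$ dominates. For $\|z\|<2\bar R$,
$$\nabla_zF=(\|z\|-\bar R)_+\frac z{\|z\|}-g,\qquad g=-\sum_i(\partial_{b_i}H)w_i,\qquad\|g\|\ge2(1-\beta).$$
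The quantity $-b_i\,\partial_{b_i}H$ is negative for $b_i\le-2$ and zero for $b_i\ge\ell_i+1$. Thus $\langle g,z\rangle\le2\Lambda\sum_i(\ell_i+1)\le\bar R/2$. Now apply (7). $\blacksquare$

### C.3 The oracle

Let $m=\lfloor\theta^{2^k}/(64\lambda^2)\rfloor$, so that $m\gtrsim\theta^{2^k}$. Divide the first $mT$ samples into $T$ *stages* of $m$ samples. After these, the oracle is exact.

In stage $j$, write $\chi_l=\chi_{I_l(j)}$ and $u_l=u_{I_l(j)}$. The oracle returns the gradient of
$$f(\cdot\,;\zeta)+\sum_{l=1}^k\eta_l(\chi_l-c_l\chi_{l-1})\langle u_l,y\rangle,\tag{8}$$
where the constants $c_l\in[0,1]$ are chosen before $\zeta$ is drawn.

By Lemma C.1(b), the sequence $(\chi_0,\dots,\chi_k)$ always has the form $(1,\dots,1,t,0,\dots,0)$. At most one of its entries has a nonzero gradient, and that entry occurs in at most two summands of (8). By Lemma C.1(c), the oracle error is at most
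$$(1+\beta)\Big(\sum_l\eta_l^2(\chi_l-c_l\chi_{l-1})^2\Big)^{1/2}+20\beta\delta_0.\tag{9}$$
We now make the square root at most $\delta_0$. The error is then at most $(1+21\beta)\delta_0$.

*Streams.* Take $c_l=1$ for $l<k$, and $c_k=1/2$. Then
$$\sum_l\eta_l|\chi_l-c_l\chi_{l-1}|=\delta_0\big(\chi_0-\chi_{k-1}+|2\chi_k-\chi_{k-1}|\big)\le\delta_0.$$
This choice does not depend on the queries, which proves Remark 4.3.

*Pairs.* Let $\chi$ and $\chi'$ be the gate sequences at the two points. Sequences of the above form are totally ordered, so we may assume $\chi\le\chi'$. Take
$$c_l=\frac{\chi_l+\chi'_l}{\chi_{l-1}+\chi'_{l-1}},\qquad\text{with }0/0=0.$$
The coefficients $\chi_l-c_l\chi_{l-1}$ at the two points are opposite, so it suffices to bound them at the first. They vanish if all $\chi_l=1$. Otherwise, let $p$ be the first index with $\chi_p=t<1$. Only $l=p$ and $l=p+1$ can contribute.

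At $l=p$, the absolute value is at most $(1-t)/2$. At $l=p+1$, it is $t\chi'_{p+1}/(t+\chi'_p)$. This is nonzero only if $\chi_p'=1$, so it is at most $t/(1+t)\le\sqrt t/2$. The squares sum to at most $((1-t)^2+t)/4\le1/4$. Since $\eta_l=2\delta_0$, the bound follows.

### C.4 The keys remain hidden

In stage $j$, call $w_i$ *hidden* if $i\ge j$, and call $u_I$ *hidden* if $\max I\ge j$. Call a point *safe* if both of the following hold:

- $|b_i|<1$ for all $i\ge j$;
- either $\|y\|\ge2\lambda$, or $\langle u_I,y\rangle<1$ for every hidden key.

The *truncation* of (8) is obtained by setting $b_i=0$ for $i\ge j$ and deleting the hidden keys from every $U_i$. Near a safe point, (8) equals its truncation. Indeed, there $s_i=P_i=0$ and $A_iU_i=0$ for $i\ge j$, and the hidden keys do not affect the other push terms.

In the truncation, every gate with $\min I>j$ vanishes identically, because $\varrho_I\ge\ell_{\min I-1}$. The current keys occur only in the terms
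$$-\chi_{l-1}\big\langle\,c_l\eta_lu_l+N_{l-1}\zeta_{I_{l-1}(j)},\ y\,\big\rangle.\tag{10}$$

Define the *ideal run* by answering every query with the gradient of the truncation, computing $c_l$ from the truncated gates. The real and ideal runs agree up to the first unsafe point. We count an output produced at cost at most $mT$ as one more point of the current stage. The number of points is bounded independently of $D$. So it suffices to show that each point of the ideal run is safe with probability tending to one.

*Directions.* A hidden $w_i$ is independent of the ideal run so far. Hence $\mathbb Eb_i^2\le16\bar R^2/D\to0$.

*Keys.* Fix a level-$l$ key $u$. While hidden, it enters the run through at most $mN_l$ vectors $au+N_{l-1}\zeta$, where $a\in[0,1]$ is fixed before $\zeta$ is drawn. Generate each such $\zeta$ as $a\zeta'+\sqrt{1-a^2}\,\zeta''$, with fresh independent $\zeta',\zeta''\sim N(0,I_D/D)$. This does not change the law of the run, and
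$$au+N_{l-1}\zeta=a\,(u+N_{l-1}\zeta')+N_{l-1}\sqrt{1-a^2}\,\zeta''.$$
So the run depends on $u$ only through $mN_l$ noisy copies $u+N_{l-1}\zeta'$.

Let $\hat u$ be the conditional mean of $u$ given all these copies. The residual $u-\hat u$ is Gaussian with covariance at most $I_D/D$, and is independent of the run while $u$ is hidden. By (5),
$$\|\hat u\|^2\ \longrightarrow\ \frac{mN_l}{mN_l+N_{l-1}^2}\le\frac1{16\lambda^2}\qquad\text{in probability}.$$
Thus any point of the run with $\|y\|<2\lambda$ has $\langle u,y\rangle\le1/2+o(1)$ in probability.

A union bound shows that all points are safe with probability tending to one. A safe output has $|b_T|<1$, so Lemma C.2 gives Lemma A.3(ii). $\blacksquare$

## D Proof of Key Lemma A.3 for Finite Sums

An algorithm can now return to a component whose noise it has already seen, and subtract that noise. We therefore remove each new key from the components queried recently. Section D.1 does this by letting the instance depend on the queries. Section D.2 realizes the same interaction on an instance fixed in advance. We use the stream values of $\eta_l$ and $c_l$, and a stage now consists of $m$ queries.

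### D.1 An adaptive instance

Let $\mathcal S$ be the family of subsets of $[n]$ of size at most $\beta n$. Put
$$\omega_i(S)=\frac n{n-|S|}\,\mathbf 1\{i\notin S\}.$$
These weights average to 1 over $i$, and are at most $1/(1-\beta)$.

Draw independent samples $\zeta_1,\dots,\zeta_n$. Add to $\mathcal E$ the conditions $\|\zeta_{i,J}\|\le2$ and $\|\frac1n\sum_i\zeta_{i,J}\|\le2/\sqrt n$ for all $i,J$. Their probability tends to one.

Given labels $\mathbf S=(S_0=\emptyset,S_1,\dots,S_T)$ in $\mathcal S$, let $f_i^{\mathbf S}$ be $f(\cdot\,;\zeta_i)$ with each term $\eta_l\chi_I\langle u_I,y\rangle$ multiplied by $\omega_i(S_{\min I-1})$. The average of the $f_i^{\mathbf S}$ is the function $F$ of Appendix C plus a noise term. That term has size $\lesssim N_0\le T$, and gradient at most $8N_0/\sqrt n\le8\theta^{-1/2}\le\beta$.

At the end of stage $j$, let $S_j$ be the set of indices queried so far during the stages of $I_0(j)$. If $N_0\mid j$, set $S_j=\emptyset$ instead. We have $|S_j|\le mN_0\le\beta n$.

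In the ideal run, a query to component $i$ is answered by the gradient of the truncation of (8), with two changes. We use $f_i^{\mathbf S}$ in place of $f$, and we multiply the $l$-th correction by $\omega_i(S_{\min I_l(j)-1})$. Only labels already chosen are needed. By (9), at a safe point the answer is within $(1+21\beta)\delta_0/(1-\beta)$ of $\nabla f_i^{\mathbf S}$.

Consider a key $u_I$ with parent block $J$. By (10), while hidden it enters only during the stages of $I$, through the vectors
$$\omega_i(S_{\min I-1})\,\delta_0u_I+N_{l-1}\zeta_{i,J},\qquad i\notin S_{\min I-1}.$$
Such an $i$ was not queried in any stage of $J$ preceding $I$. Before the stages of $J$, the truncated gate $\chi_J$ was identically zero. So $\zeta_{i,J}$ is unused when $i$ is first queried in $I$, and can be generated at that time. Later queries in $I$ reuse the same vector. At most $mN_l$ such vectors occur, and their coefficients lie in $[0,1]$. Section C.4 therefore applies, and all points of the ideal run are safe with probability tending to one.

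### D.2 A fixed instance

We give each link one branch for each label. The branches point in almost the same direction, so the oracle can select one of them with a very small error.

Let $\vartheta=\beta\delta_0/(C_1k)$, where $C_1$ is a large absolute constant. For each $j$, draw independent $N(0,I_D/D)$ vectors $h_{j,S}$, indexed by $S\in\{*\}\cup\mathcal S$. In $\mathcal E$, replace the condition on $(w_j)$ by the same condition on $(h_{j,S})$. Put
$$q_j=\big(\langle h_{j,S},\rho(z)\rangle\big)_S\in\mathbb R^{1+|\mathcal S|}.$$
With $\mathbf e_*,\mathbf e_S$ the standard basis, define for $S\in\mathcal S$
$$\mathbf a_S=\mathbf e_*\cos\vartheta+\mathbf e_S\sin\vartheta,\qquad \Psi_S(q)=\varphi(4\|q\|)\Big[1-\varphi\Big(\frac{8\operatorname{dist}(q,\mathbb R\mathbf a_S)}{\vartheta\|q\|}\Big)\Big],$$
with $\Psi_S(0)=0$. Distinct lines $\mathbb R\mathbf a_S$ make an angle of at least $\vartheta$, so the smooth functions $\Psi_S$ have disjoint supports. Their derivatives of order $r=1,2$ are at most $C(\vartheta\max\{1,\|q\|\})^{-r}$. Let
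$$\Phi(q)=\sum_S\Psi_S(q)\langle\mathbf a_S,q\rangle,\qquad \Omega_i(q)=1+\sum_S\Psi_S(q)\big(\omega_i(S)-1\big).$$

Define $f_i$ by making three substitutions in the formula for $f_i^{\mathbf S}$:

- in $s_j$ and $P_j$, replace $b_j$ by $\Phi(q_j)$;
- in $\psi$, replace $b_j$ by $\langle\mathbf e_*,q_j\rangle$;
- for $j\ge1$, replace $\omega_i(S_j)$ by $\Omega_i(q_j)$.

The functions $f_i$ do not depend on the labels, and hence do not depend on the algorithm.

**Regularity.** We have $|\Phi(q)|\le\|q\|$, $\|\nabla\Phi\|\lesssim1$ and $\|\nabla^2\Phi(q)\|\lesssim1/\max\{1,\|q\|\}$. Since $s_j$ varies only where $\|q_j\|\ge\ell_j/2$, it still has gradient $\lesssim1$ and Hessian $\lesssim1/\ell_j$. So Lemma C.1 remains true, with the derivative bounds in (c) multiplied by a factor $\lesssim1$.

The push terms still have disjoint supports, since $\Phi(q_j)>\ell_j/2$ forces $\langle\mathbf e_*,q_j\rangle>3$. The terms $P_j(\Phi(q_j))$ act on separate variables $q_j$ and have Hessians $\lesssim1$.

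Finally, let $I$ have level $l$ and let $j=\min I-1\ge1$. Where $\chi_I\ne0$, we have $s_j>0$, and so $\|q_j\|\ge W\lambda N_l$. There the $r$-th derivative of $\Omega_i(q_j)$ is $\lesssim N_l^{-r}$. Hence $\Omega_i\chi_I\langle u_I,y\rangle$ has Hessian $\lesssim1$.

It follows that on $\mathcal E$ every $f_i$ has smoothness constant $\lesssim1$. The $\Omega_i$ average to 1, so the initial gap of the average is still $\lesssim T$.

**Steering.** Perform the ideal run of D.1 with
$$w_j=h_{j,*}\cos\vartheta+h_{j,S_j}\sin\vartheta,\qquad\text{so that}\qquad b_j=\langle\mathbf a_{S_j},q_j\rangle.$$
The vectors $h_{j,\cdot}$ are unused until $S_j$ is chosen. By rotation invariance, $w_j$ is then a fresh $N(0,I_D/D)$ vector, so the run has the law studied in D.1. The combinations of the $h_{j,\cdot}$ orthogonal to $\mathbf a_{S_j}$ are independent of the entire run.

Therefore, with probability tending to one, every point of the run is safe and satisfies
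$$\operatorname{dist}(q_j,\mathbb R\mathbf a_{S_j})<\vartheta/20\ \text{ for completed stages }j,\qquad \|q_j\|<\vartheta/20\ \text{ for all other }j.$$
Fix such a point, and read labels not yet chosen as $\emptyset$. For each $j$ there are two cases.

- If $\|q_j\|>1/2$, then $\Psi_{S_j}=1$ nearby. So $\Phi(q_j)=b_j$ and $\Omega_i(q_j)=\omega_i(S_j)$ nearby.
- If $\|q_j\|\le1/2$, then $s_j=P_j=0$ nearby in both $f_i$ and $f_i^{\mathbf S}$. The gates multiplied by $\Omega_i(q_j)$ also vanish nearby.

So $f_i$ and $f_i^{\mathbf S}$ differ near the point only through the argument of $\psi$. At most one push term is active in each function. For an active term $\|q_j\|\le4$, so the two arguments, and their gradients, differ by at most $C\vartheta$. For large $C_1$,
$$\|\nabla f_i(x)-\nabla f_i^{\mathbf S}(x)\|\le Ck\vartheta\le\beta\delta_0.\tag{11}$$

**Conclusion.** The real oracle returns the ideal answer whenever that answer is within $(1+30\beta)\delta_0$ of $\nabla f_i(x)$. Otherwise, and after the first $mT$ queries, it returns the exact gradient. It is therefore always $(1+30\beta)\delta_0$-inexact.

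By D.1 and (11), the real run equals the ideal run for the first $mT$ queries with probability tending to one. At an output produced by then, Lemma C.2, the bound on the averaged noise, and (11) give
$$\Big\|\frac1n\sum_i\nabla f_i(\hat x)\Big\|\ge1-2\beta-\beta-\beta=1-4\beta.$$
This completes the proof of Lemma A.3. $\blacksquare$
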